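# Two Channels Suffice: Unrolled Proximal Methods Are Exactly Optimal Among GNNs for Second-Order Cone Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) can approximate the solutions of second-order cone programs (SOCPs) of any fixed size. The universality theorem bounds neither the width nor the number of parameters, and it says nothing about other sizes. Unrolled algorithms have such bounds, but they appear to form a small subclass of all GNNs. We prove that nothing is lost by restricting to them.

Fix a depth $T$ and any distribution of bounded node features. Measure a solver by its worst-case error over instances of all sizes whose features follow this distribution and whose constraint matrix has spectral norm at most one. We determine the best error of Lipschitz GNNs of arbitrary width, with or without global average pooling. It is an explicit infimum over $6T+3$ real numbers. *It is approached by a primal–dual proximal method of the same depth that sends two numbers per edge in each step.* No constant factor is lost in error or in depth. The proof shows that the error of a GNN on all sizes is captured by a quadratic inequality at a single variable or constraint, and then solves the game that this inequality defines.

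## 1 Introduction

Two theories explain why GNNs can solve convex programs. The Weisfeiler–Lehman (WL) approach proves that a suitable network exists for each problem size. Anonymous (n.d.) carried it to SOCPs, using a graph with variable, polyhedral, minor conic and major conic nodes. The algorithm-unrolling approach writes a known iteration as a GNN, and so obtains few parameters and a guarantee at every size.

Anonymous (n.d.) observe that an unrolled network inherits the limits of its algorithm. They leave open the parameter complexity of general GNNs, the unification of the two approaches, and a characterization of size generalization. One question underlies all three:

> If a GNN of depth $T$ must work at every size, how much can it gain over an unrolled algorithm by using many channels and arbitrary learned updates?

We show that it gains nothing when the constraint matrix is known only through its norm. This holds for every distribution of objective coefficients, bounds and right-hand sides.

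▷ **A characterization of size generalization.** The error of a given pooling-free GNN on all sizes equals the value of a convex program. Each constraint of this program involves one variable or one constraint of the SOCP. Global averages can be replaced by constants without loss (Theorem 1).

▷ **The optimal GNN.** Every GNN is matched, to any tolerance, by a member of one explicit family of two-channel proximal methods with $6T+3$ parameters. This yields a formula for the optimal error at each depth. In the SOCP-GNN architecture, hidden states of dimension 12 are as good as hidden states of any dimension (Theorem 2).

▷ **Sample complexity.** If finitely many variable ranges occur, a $\delta$-optimal solver can be learned from $\tilde O(\delta^{-2})$ unlabeled node features of each kind. This number does not depend on the depth or the problem size (Theorem 3).

## 2 Related Work

**GNNs for convex programs.** WL-based expressivity results cover linear programs (Chen et al., 2022), quadratic and quadratically constrained programs (Chen et al., 2024; Wu et al., 2024), SOCPs (Anonymous, n.d.) and semidefinite programs (Qian & Morris, 2026). Unrolled GNNs simulate interior-point methods (Qian et al., 2024) and the primal–dual hybrid gradient method, PDHG (Li et al., 2024). These results do not identify the best network of a given depth.

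**Size generalization.** Levin et al. (2025), Levin & Chandrasekaran (2026) and Wittig et al. (2026) give sufficient conditions for transfer between sizes. Tahmasebi & Weber (2026) find minimax statistical rates for it under source conditions. We compute the error of a given solver on all sizes, and then minimize it over solvers.

**Optimal first-order methods.** Oracle lower bounds give optimal rates for linear equations and bilinear saddle-point problems on classes defined by norm bounds (Nemirovsky, 1992; Ouyang & Xu, 2021). Performance estimation and integral quadratic constraints analyze and design algorithms of a prescribed form (Drori & Teboulle, 2014; Lessard et al., 2016; Scherer & Ebenbauer, 2021).

Two results are closest to ours. Drori & Taylor (2020) extract a fixed-step method from the dual certificate of a subspace-search method. Celentano et al. (2020) prove that Bayes approximate message passing is optimal among first-order methods with arbitrary row-wise Lipschitz updates, for estimation with Gaussian matrices. Theorem 2 is a worst-case counterpart of the latter for conic optimization.

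**Tools that we borrow.** We use the operator interpolation conditions of Bousselmi et al. (2024), which follow from Parrott (1978). Theorem 1 is modeled on the lossless S-procedure of Megretski & Treil (1993), with disjoint unions in place of time shifts. Backward completion of squares comes from $H^\infty$ control (Başar & Bernhard, 1995) and quasidefinite matrices (Vanderbei, 1995). Alternating quadratic envelopes go back to Lasry & Lions (1986).

## 3 Problem Definition and Open Issues

Consider the SOCP

$$\min_{l\le x\le r} e^\top x\quad\text{s.t.}\quad Fx\le g,\qquad \|A_ix+b_i\|_2\le c_i^\top x+d_i,\quad i\in[m]. \tag{1}$$

Stack the rows of $F$, $A_i$ and $c_i^\top$ into one matrix $K$.

A *site* is a variable, a linear constraint or a conic constraint. Its *feature* $\theta$ is $(e,l,r)$ with $l\le r$, or $g$, or $(b,d)\in\mathbb R^{k+1}$, respectively. A conic site owns $k+1$ rows of $K$. Let $\Theta$ be the compact space of features with norm at most $B$ and cone dimension $k\le\bar k$, where $B$ and $\bar k$ are arbitrary.

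An *instance* $G$ has any finite number $N$ of sites with features in $\Theta$, and satisfies $\|K\|\le1$ in spectral norm. We write $P_G$ for the empirical distribution of its features.

Fix $\rho>0$. Let $\pi_\theta(z)=\rho(z-g)_+$ for a linear constraint and $\pi_\theta(z,z_0)=\rho(\|z+b\|_2-z_0-d)_+$ for a conic one. Put

$$J_G(x)=e^\top x+\sum_{\text{constraints }i}\pi_{\theta_i}\big((Kx)[i]\big),$$

where $[i]$ selects the rows of site $i$. This is the usual exact penalty function. If (1) has Lagrange multipliers smaller than $\rho$, the minimizers of $J_G$ on $[l,r]$ are its optimal solutions.

**Definition 3.1 (Local algorithm).** A local algorithm of depth $T$ and width $q$ runs steps $j=1,\dots,2T$.

- For odd $j$, each variable emits a row in $\mathbb R^q$. The stacked rows are multiplied by $K$ and delivered to the constraints.
- For even $j$, each constraint emits a row in $\mathbb R^q$ for each row that it owns. These are multiplied by $K^\top$ and delivered to the variables.
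- At the end, each variable outputs a number in its interval $[l,r]$.

Everything a site computes is a function of its feature and of all that it has received. These functions are Lipschitz in the received data and bounded at zero, uniformly in $\theta$. In an algorithm *with pooling*, finitely many averages of such functions over all $N$ sites are also revealed to every site, at prescribed times.

This definition includes the SOCP-GNNs of Anonymous (n.d.) with $T$ layers and any hidden dimension, under three conventions. The learned maps are Lipschitz, as ReLU and tanh multilayer perceptrons (MLPs) are. The output is clipped to $[l,r]$. The four global sums in the readout are divided by $N$, which makes no difference at a fixed size. Their messages between minor and major conic nodes stay inside one site, and their separate messages for the three constraint types occupy separate channels.

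**Definition 3.2 (Error on all sizes).** If $\mathcal A$ outputs $\hat x$ on $G$, let

$$\operatorname{err}(\mathcal A,G)=\frac1N\Big(J_G(\hat x)-\min_{l\le x\le r}J_G(x)\Big).$$

For a probability measure $P$ on $\Theta$, let

$$\mathcal E(\mathcal A,P)=\inf_{\mathcal N}\ \sup_{G:\,P_G\in\mathcal N}\operatorname{err}(\mathcal A,G),$$

where $\mathcal N$ ranges over the weak neighborhoods of $P$. Let $\mathcal E_T(P)$ be the infimum of $\mathcal E(\mathcal A,P)$ over all local algorithms of depth $T$, of any width, with pooling.

**Open issue.** The infimum $\mathcal E_T(P)$ ranges over arbitrary Lipschitz functions of arbitrarily many inputs, and these may be tailored to $P$. What is its value, and how complicated must a near-optimal network be?

## 4 Methodology

States and messages are row vectors, or matrices with one row for each row of a site. We write $|s|$ for the Frobenius norm and $|s|_S^2=\operatorname{tr}(sSs^\top)$. Put $\sigma_j=+1$ for odd $j$ and $\sigma_j=-1$ for even $j$.

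### 4.1 Schedules and Potentials

**Definition 4.1 (Schedule).** A schedule $\Omega$ is a sequence of positive definite $2\times2$ matrices with

$$\Omega_0\succ\Omega_1\prec\Omega_2\succ\Omega_3\prec\cdots\prec\Omega_{2T}.$$

It has $6T+3$ real parameters. Its increments are the positive definite matrices

$$\Delta_j=\sigma_j(\Omega_{j-1}-\Omega_j),\qquad \Delta_j'=\sigma_j(\Omega_j^{-1}-\Omega_{j-1}^{-1}).$$

For a $2\times2$ matrix $\Delta\succeq0$, define the two envelopes

$$H^+_\Delta f(s)=\min_\xi\{f(s+\xi\Delta^{1/2})+|\xi|^2\},\qquad H^-_\Delta f(s)=\max_\xi\{f(s+\xi\Delta^{1/2})-|\xi|^2\}. \tag{2}$$

For $p=(p_1,p_2)$ with two columns, the *loss* of a site is

$$\ell_\theta(p)=e(p_1-p_2)\ \text{ for a variable},\qquad \ell_\theta(p)=\pi_\theta(p_1)-\pi_\theta(p_2)\ \text{ for a constraint}.$$

The first column stands for the prediction and the second for a competing point. The *potentials* of a variable are

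$$f_{2T}(u)=\min_{p_1\in[l,r]}\max_{p_2\in[l,r]}\Big\{\ell_\theta(p)+|p|^2_{\Omega_{2T}^{-1}}-2\langle u,p\rangle\Big\},\qquad f_{j-1}=H^{\sigma_j}_{\Delta_j'}f_j. \tag{3}$$

The potentials of a constraint are

$$h_{2T}=H^-_{\Omega_{2T}}\ell_\theta,\qquad h_{j-1}=H^{-\sigma_j}_{\Delta_j}h_j. \tag{4}$$

We suppress their dependence on $\theta$. The *value* $V_\Omega(\theta)$ is $f_0(0)$ for a variable and $h_0(0)$ for a constraint.

### 4.2 The Two-Channel Method

The method $\mathcal U_\Omega$ keeps two numbers $u$ for each variable and two numbers $v$ for each row of $K$. It starts from $u_0=0$ and $v_0=0$.

- **Odd $j$.** Each variable $i$ takes a proximal step and sends its increment:
$$u_j[i]=\arg\min_y\big\{f_j(y)+|y-u_{j-1}[i]|^2_{(\Delta_j')^{-1}}\big\},\qquad v_j\Omega_j^{-1}=v_{j-1}\Omega_{j-1}^{-1}+K(u_j-u_{j-1}).$$
- **Even $j$.** Each constraint $i$ does the same:
$$v_j[i]=\arg\min_y\big\{h_j(y)+|y-v_{j-1}[i]|^2_{\Delta_j^{-1}}\big\},\qquad u_j\Omega_j=u_{j-1}\Omega_{j-1}+K^\top(v_j-v_{j-1}).$$
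- **Readout.** Variable $i$ outputs the minimizer $p_1$ in (3) at $u=u_{2T}[i]$.

Lemma 3 shows that all these minimizations are strongly convex, and that $\mathcal U_\Omega$ is a local algorithm of width 2 without pooling. The family $\{\mathcal U_\Omega\}$ does not depend on $P$.

## 5 Optimality of the Two-Channel Method

### 5.1 Basic Definitions

Let $\mathcal A$ have no pooling. A record describes one site that is fed arbitrary messages.

**Definition 5.1 (Record).** A record consists of a feature $\theta$ and a tuple $\zeta=(\zeta_1,\dots,\zeta_{2T},p)$.

- For a variable, the even $\zeta_j$ and $p_2\in[l,r]$ are arbitrary. The odd $\zeta_j$ and $p_1$ are the messages and the output that $\mathcal A$ computes in response.
- For a constraint, the odd $\zeta_j$ and $p$ are arbitrary. The even $\zeta_j$ are the responses of $\mathcal A$.

Put $\chi=+1$ for variables and $\chi=-1$ for constraints. The *forward part* $\zeta^+$ consists of the odd $\zeta_j$ and $p$. The *backward part* $\zeta^-$ consists of the even $\zeta_j$.

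**Definition 5.2 (Certificate).** A *saddle form* is a quadratic form

$$Q(\zeta)=|\zeta^+|^2_{S_+}-|\zeta^-|^2_{S_-}+\langle\zeta^-S_0,\zeta^+\rangle,\qquad S_+,S_-\succeq0.$$

It is *strict* if $S_+,S_-\succ0$. A certificate for $\mathcal A$ is a saddle form $Q$ together with a continuous function $\varepsilon:\Theta\to\mathbb R$ such that every record satisfies

$$\ell_\theta(p)+\chi Q(\zeta)\le\varepsilon(\theta). \tag{5}$$

### 5.2 Certificates Characterize Size Generalization

**Theorem 1.** *Let $P$ be a probability measure on $\Theta$.*

*(i) If $\mathcal A$ has no pooling, then*
$$\mathcal E(\mathcal A,P)=\inf\Big\{\int\varepsilon\,dP:\ (Q,\varepsilon)\text{ is a certificate for }\mathcal A\Big\}.$$
*The infimum may be restricted to strict $Q$.*

*(ii) If $\mathcal A$ has pooling, its averages can be replaced by constants without increasing $\mathcal E(\mathcal A,P)$.*

The proof is in Appendix B. Inequality (5) involves no graph and no problem size.

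### 5.3 The Optimal GNN

**Theorem 2 (Main theorem).** *Let $T\ge1$.*

*(i) For every schedule $\Omega$ and every instance $G$,*
$$\operatorname{err}(\mathcal U_\Omega,G)\le\int V_\Omega\,dP_G.$$

*(ii) Let $\mathcal A$ be a local algorithm of depth $T$ and any width, with or without pooling. For every $P$ and $\delta>0$ there is a schedule with*
$$\int V_\Omega\,dP\le\mathcal E(\mathcal A,P)+\delta.$$

*(iii) For every $\Omega$ and $\delta>0$ there is a $T$-layer SOCP-GNN, with ReLU MLPs and hidden states of dimension 12, whose error is within $\delta$ of that of $\mathcal U_\Omega$ on every instance.*

*Consequently, for every $P$,*
$$\boxed{\ \mathcal E_T(P)=\inf_\Omega\mathcal E(\mathcal U_\Omega,P)=\inf_\Omega\int V_\Omega\,dP\ }$$
*and SOCP-GNNs of hidden dimension 12 have the same infimum.*

The proof is in Appendix C. For a fixed $Q$, inequality (5) is a game between one site and an adversary who chooses its incoming messages. The payoff is quadratic except through the two columns of $p$. After completing squares, the history of the game matters only through two linear statistics, whatever the width. The optimal strategies of the sites then fit together into $\mathcal U_\Omega$.

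**Remark 1 (Scale of the optimum).** PDHG is a local algorithm, so its ergodic rate (Chambolle & Pock, 2011) gives $\mathcal E_T(P)=O((B^2+\rho^2)/T)$. The order $1/T$ cannot be improved uniformly in $P$. To see this for $B\ge\sqrt2$, take $e=0$, variables $x_1,\dots,x_{T+1}\in[-1,1]$, and constraints $|x_1\mp1|/2\le0$ and $|x_{i+1}-x_i|/2\le0$. Let $G$ contain one such path for each sign. The last variables of the two paths receive the same information, so $\mathcal E_T(P_G)\ge\rho/(4T+4)$. Theorem 2 replaces such order bounds by the exact value for each $P$.

**Remark 2 (Other cones).** Theorem 1 and parts (i) and (ii) of Theorem 2 use only that $\pi_\theta$ is uniformly Lipschitz and is continuous in $\theta$. They therefore hold for $p$-order cones as well. Part (iii) uses the rotation invariance of the second-order cone.

## 6 Generalization Ability of the Two-Channel Method

Theorem 2 turns training into the minimization of an average over single features. It requires no solved instances and no constraint matrices.

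**Theorem 3.** *Let $P=\sum_\kappa\alpha_\kappa P_\kappa$ be a finite mixture with known weights. Suppose each $P_\kappa$ is supported on variables with a common interval, on linear constraints, or on cones of a common dimension. Draw $M$ independent features from each $P_\kappa$, and let $\hat P$ be the corresponding mixture of empirical measures. If $\hat\Omega$ minimizes $\int V_\Omega\,d\hat P$ to within $\delta$, then*

$$\mathbb E\,\mathcal E(\mathcal U_{\hat\Omega},P)\le\mathcal E_T(P)+\delta+CB(B+\rho)\frac{\log(1+M)}{\sqrt M},$$

*where $C$ is an absolute constant.*

The proof is in Appendix D. For comparison, the generalization bound of Anonymous (n.d.) concerns average supervised loss at one size, and has the number of problem parameters in an exponent. Theorem 3 competes with networks of every width, on instances of every size.

## 7 Conclusions, Limitations, and Future Works

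Suppose a solver must handle every normalized matrix at every size. Then general GNNs and unrolled proximal methods have the same optimal error at each depth. All that a network can usefully learn about the node features is contained in $2T+1$ matrices of order two.

The result has the following limits.

- The matrix is worst-case. Wide networks may do better on a structured family, such as the matrices of one power grid.
- The lower bound fixes the network and lets the size grow. We do not bound the size at which it takes effect.
- Edge weights enter messages linearly, as they do in SOCP-GNNs.
- The error is a penalized objective gap, not a distance to the solution.
- The proximal maps are determined by the schedule, but are defined by a recursion. We bound neither the cost of optimizing the schedule nor the number of neurons inside the MLPs of Theorem 2(iii).

It remains open whether one channel suffices, and what replaces the two-channel method for sparse matrices.

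## References

Anonymous. On the universality and complexity of GNN solving second-order cone programs. Manuscript under review, n.d.

T. Başar and P. Bernhard. *$H^\infty$-Optimal Control and Related Minimax Design Problems*. Birkhäuser, 1995.

N. Bousselmi, J. M. Hendrickx, and F. Glineur. Interpolation conditions for linear operators and applications to performance estimation problems. *SIAM J. Optim.*, 34, 2024.

M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 40, 2011.

Z. Chen, J. Liu, X. Wang, J. Lu, and W. Yin. On representing linear programs by graph neural networks. arXiv:2209.12288, 2022.

Z. Chen, X. Chen, J. Liu, X. Wang, and W. Yin. Expressive power of graph neural networks for (mixed-integer) quadratic programs. arXiv:2406.05938, 2024.

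Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 184, 2020.

Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 145, 2014.

N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 162, 2015.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26, 2016.

E. Levin and V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680, 2026.

E. Levin, Y. Ma, M. Díaz, and S. Villar. On transferring transferability: towards a theory for size generalization. arXiv:2505.23599, 2025.

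B. Li et al. PDHG-unrolled learning-to-optimize method for large-scale linear programming. arXiv:2406.01908, 2024.

A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control*, 3, 1993.

A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 8, 1992.

Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 185, 2021.

S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.*, 30, 1978.

C. Qian, D. Chételat, and C. Morris. Exploring the power of graph neural networks in solving linear optimization problems. *AISTATS*, 2024.

C. Qian and C. Morris. On the expressive power of GNNs to solve linear SDPs. arXiv:2604.27786, 2026.

C. Scherer and C. Ebenbauer. Convex synthesis of accelerated gradient algorithms. *SIAM J. Control Optim.*, 59, 2021.

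B. Tahmasebi and M. Weber. Dimension-free scaling laws for size generalization: an exponential separation. arXiv:2610.19279, 2026.

R. J. Vanderbei. Symmetric quasidefinite matrices. *SIAM J. Optim.*, 5, 1995.

S. Wittig, A. Vasileiou, R. R. Nerem, T. Stoll, F. Geerts, Y. Wang, and C. Morris. Which algorithms can graph neural networks learn? arXiv:2602.13106, 2026.

C. Wu et al. On representing convex quadratically constrained quadratic programs via graph neural networks. arXiv:2411.13805, 2024.

## A Preliminaries and Basic Concepts

**Lemma 1.**

*(a) In (2), the matrix $\Delta^{1/2}$ may be replaced by any $R\in\mathbb R^{q\times2}$ with $R^\top R=\Delta$.*

*(b) Both envelopes preserve convexity whenever they are finite, and both are nonexpansive in the supremum norm.*

*(c) If $f$ is $L$-Lipschitz, the extrema are attained with $|\xi|\le L\|\Delta^{1/2}\|$, and $H^\pm_\Delta f$ is $L$-Lipschitz. It depends continuously on $\Delta$ in the supremum norm, uniformly over such $f$.*

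*Proof.* (a) The polar decomposition gives a contraction $O$ with $R=O\Delta^{1/2}$ and $\Delta^{1/2}=O^\top R$. Both factors therefore produce the same displacements at the same least cost.

(b) The envelope $H^+$ is a partial minimum of a jointly convex function, and $H^-$ is a maximum of convex functions. Nonexpansiveness is immediate.

(c) Comparing with $\xi=0$ gives the bound on $\xi$. An extremum of $L$-Lipschitz functions is $L$-Lipschitz. Changing $\Delta$ to $\tilde\Delta$ changes the objective by at most $L|\xi|\,\|\Delta^{1/2}-\tilde\Delta^{1/2}\|$. □

It follows that the potentials are Lipschitz uniformly in $\theta$, and jointly continuous in $\theta$ and their argument. In particular $V_\Omega$ is continuous on $\Theta$. The value is also defined for *weak schedules*, in which all $\Omega_j\succ0$ but only $\Delta_j\succeq0$. It depends continuously on the weak schedule, uniformly in $\theta$.

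For $\Sigma\succ0$, define $(I_\Sigma f)(s)=|s|^2_{\Sigma^{-1}}+f(s\Sigma^{-1})$.

**Lemma 2 (Inversion).** *Let $\sigma=\pm1$, $\Delta\succeq0$, $\Sigma\succ0$ and $\Sigma'=\Sigma+\sigma\Delta\succ0$. Put $\Delta'=\sigma(\Sigma^{-1}-\Sigma'^{-1})$. For Lipschitz $f$,*

$$H^\sigma_\Delta I_\Sigma f=I_{\Sigma'}H^\sigma_{\Delta'}f, \tag{6}$$

*and the extremum on the left is attained. If $\Delta\succ0$, then for all $s,s'$,*

$$\sigma|s-s'|^2_{\Delta^{-1}}+|s|^2_{\Sigma^{-1}}-|s'|^2_{\Sigma'^{-1}}=\sigma\,|s\Sigma^{-1}-s'\Sigma'^{-1}|^2_{\Delta'^{-1}}. \tag{7}$$

*Proof.* Let $R=\Delta^{1/2}$ and $D=I+\sigma R\Sigma^{-1}R$. Then $D\succ0$: for $\sigma=-1$ this is equivalent to $\Sigma'\succ0$. Put $R'=D^{-1/2}R\Sigma^{-1}$. The Woodbury identity gives $R'^\top R'=\Delta'$.

Given $s'$, let $a'=s'\Sigma'^{-1}$. Make the invertible substitution $\xi=-\sigma a'R+\eta D^{-1/2}$, and put

$$s=s'+\xi R=a'\Sigma+\eta D^{-1/2}R.$$

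On expanding the squares, the terms linear in $\eta$ cancel, and we obtain

$$\sigma|\xi|^2+|s|^2_{\Sigma^{-1}}=|s'|^2_{\Sigma'^{-1}}+\sigma|\eta|^2,\qquad s\Sigma^{-1}=a'+\eta R'.$$

Add $f(s\Sigma^{-1})$ to the first identity and take the extremum over $\eta$. By Lemma 1(a), this gives (6). If $\Delta\succ0$, then $|\xi|^2=|s-s'|^2_{\Delta^{-1}}$ and $|\eta|^2=|s\Sigma^{-1}-a'|^2_{\Delta'^{-1}}$, which gives (7). □

For a variable and a weak schedule, put $\bar f_j=I_{\Omega_j}f_j$. By (3) and (6),

$$\bar f_{2T}(s)=\min_{p_1}\max_{p_2}\big\{\ell_\theta(p)+|p-s|^2_{\Omega_{2T}^{-1}}\big\},\qquad \bar f_{j-1}=H^{\sigma_j}_{\Delta_j}\bar f_j,\qquad \bar f_0(0)=V_\Omega(\theta). \tag{8}$$

**Lemma 3.** *Fix a schedule. Every minimization in $\mathcal U_\Omega$ is strongly convex. The proximal increments and the output are continuous in $\theta$. They are bounded and Lipschitz in the state, uniformly in $\theta$.*

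*Proof.* The function $\bar f_{2T}$ is convex. By (8), so is every $\bar f_j$, and hence so is $f_j+|\cdot|^2_{\Omega_j}$. For odd $j$ we have $\Delta_j'\prec\Omega_j^{-1}$. Therefore $f_j+|\cdot|^2_{(\Delta_j')^{-1}}$ is strongly convex, with a modulus independent of $\theta$.

For a constraint, $h_{2T}+|\cdot|^2_{\Omega_{2T}^{-1}}$ is a maximum of affine functions. Apply (6) with $\Sigma=\Omega_j^{-1}$, $\Sigma'=\Omega_{j-1}^{-1}$ and $\sigma=-\sigma_j$. By downward induction, every $h_j+|\cdot|^2_{\Omega_j^{-1}}$ is convex. For even $j$ we have $\Delta_j\prec\Omega_j$, which again gives strong convexity.

Up to an additive constant, the old state enters each objective linearly. The minimizer is therefore Lipschitz in the old state. The increment is bounded by Lemma 1(c), and is continuous in $\theta$ by uniqueness.

In the readout, the maximum over $p_2$ is attained at $l$ or $r$. We are thus minimizing the maximum of two parabolas of equal positive curvature. The minimizer is the median of their two vertices and their crossing point, clipped to $[l,r]$. These three points are affine in $(\theta,u)$. If the vertices coincide, the minimizer is the clipped common vertex. In either case the output is Lipschitz. □

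## B Proof of Theorem 1

### B.1 Interpolation and Soundness

Take a finite list of records. Stack the forward and backward parts of its variables into matrices $X$ and $W$. Stack those of its constraints into $Z$ and $Y$.

**Lemma 4** (Bousselmi et al., 2024). *There is a matrix $K$ with $\|K\|\le1$, $KX=Z$ and $K^\top Y=W$ if and only if*

$$X^\top X-Z^\top Z\succeq0,\qquad Y^\top Y-W^\top W\succeq0,\qquad W^\top X-Y^\top Z=0. \tag{9}$$

*Proof.* Necessity is immediate. Conversely, split the domain along the range of $X$ and the codomain along the range of $Y$. The first two conditions define a contractive first block column and a contractive first block row of $K$. The third says that they agree on their common block. Parrott's theorem states that the remaining block can then be chosen to make the whole matrix a contraction. □

The sum of $\chi Q(\zeta)$ over the list is the pairing of $(S_+,S_-,S_0)$ with the three matrices in (9).

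Run $\mathcal A$ on an instance $G$, and let $x^*$ minimize $J_G$ on $[l,r]$. Take $p=(\hat x,x^*)[i]$ at each variable and $p=(K\hat x,Kx^*)[i]$ at each constraint. The resulting records satisfy (9). Hence, for every saddle form,

$$N\operatorname{err}(\mathcal A,G)=\sum_{\text{sites}}\ell_\theta(p)\le\sum_{\text{sites}}\big(\ell_\theta(p)+\chi Q(\zeta)\big). \tag{10}$$

A certificate thus gives $\operatorname{err}(\mathcal A,G)\le\int\varepsilon\,dP_G$. Since $\varepsilon$ is continuous, $\mathcal E(\mathcal A,P)\le\int\varepsilon\,dP$.

### B.2 Existence of Certificates

Put $E=\mathcal E(\mathcal A,P)$, which is finite, and fix $\delta>0$. By the definition of weak neighborhoods, there is a continuous vector-valued function $\psi$ with $\int\psi\,dP=0$ such that

$$\Big|\int\psi\,dP_G\Big|\le1\quad\Longrightarrow\quad\operatorname{err}(\mathcal A,G)\le E+\delta. \tag{11}$$

**Step 1: a coercive form.** Write $\zeta_{2T+1}=p$. Call the odd blocks of a variable and the even blocks of a constraint *sent*, and the other blocks *received*. For some $C_0>0$, each sent block satisfies

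$$|\zeta_j|^2\le C_0\Big(1+\sum_{i<j,\ i\text{ received}}|\zeta_i|^2\Big).$$

Let $\gamma=1/(2C_0+1)$ and $Q_0(\zeta)=\sum_{j=1}^{2T+1}\sigma_j\gamma^j|\zeta_j|^2$. This is a strict saddle form. Since $C_0\sum_{j>i}\gamma^j\le\gamma^i/2$, every record satisfies

$$\chi Q_0(\zeta)\le\frac12-\frac12\sum_{i\text{ received}}\gamma^i|\zeta_i|^2. \tag{12}$$

**Step 2: two sets at positive distance.** To a list of $N$ records associate the vector

$$\frac1N\Big(X^\top X-Z^\top Z,\ \ Y^\top Y-W^\top W,\ \ W^\top X-Y^\top Z,\ \ \sum\psi(\theta),\ \ \sum\ell_\theta(p)\Big).$$

It is the average of the vectors of the individual records. The set $\mathcal C$ of all such vectors therefore has convex closure. Let

$$\mathcal D=\{\text{PSD}\}\times\{\text{PSD}\}\times\{0\}\times\{0\}\times[E+2\delta,\infty).$$

We claim that $\operatorname{dist}(\mathcal C,\mathcal D)>0$. Suppose instead that the distance tends to zero along a sequence of lists.

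The average of $\chi Q_0$ is then at least $-o(1)$. By (12), the received blocks have bounded mean square, and so do the sent blocks. Passing to a subsequence, the Gram matrices

$$\Gamma=\tfrac1N[X\ W]^\top[X\ W],\qquad \tilde\Gamma=\tfrac1N[Z\ Y]^\top[Z\ Y]$$

converge to limits $\Gamma_\infty$ and $\tilde\Gamma_\infty$. The matrices $[X_\infty\ W_\infty]=\Gamma_\infty^{1/2}$ and $[Z_\infty\ Y_\infty]=\tilde\Gamma_\infty^{1/2}$ satisfy (9). Let $K_\infty$ be a contraction given for them by Lemma 4.

Take polar decompositions $[X\ W]=\sqrt N\,O\Gamma^{1/2}$ and $[Z\ Y]=\sqrt N\,\tilde O\tilde\Gamma^{1/2}$, with partial isometries $O$ and $\tilde O$. Put $K=\tilde OK_\infty O^\top$, so that $\|K\|\le1$. We have $O^\top[X\ W]=\sqrt N\,\Gamma^{1/2}$, and similarly for $\tilde O$. Continuity of the square root gives

$$N^{-1/2}|KX-Z|\to0,\qquad N^{-1/2}|K^\top Y-W|\to0.$$

Let $G$ be the instance with matrix $K$ and the features of the list. By induction over the steps and the Lipschitz property, the true messages of $\mathcal A$ on $G$ differ from the recorded ones by $o(1)$ in root mean square. The same holds for the output.

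Use the recorded values $p_2$ of the variables as a competing point in $[l,r]$. Since the losses are Lipschitz,

$$\operatorname{err}(\mathcal A,G)\ge\frac1N\sum\ell_\theta(p)-o(1)\ge E+2\delta-o(1).$$

But $\int\psi\,dP_G\to0$, which contradicts (11). This proves the claim.

**Step 3: separation.** There is a linear functional $(S_+,S_-,S_0,\tau,\lambda)$ whose infimum on $\mathcal D$ exceeds its supremum on $\mathcal C$ by some $c>0$. As it is bounded below on $\mathcal D$, we have $S_\pm\succeq0$ and $\lambda\ge0$. The infimum equals $\lambda(E+2\delta)$. Lists of length one now give, for every record,

$$\chi Q(\zeta)+\tau\cdot\psi(\theta)+\lambda\ell_\theta(p)\le\lambda(E+2\delta)-c.$$

Suppose $\lambda=0$. Average this inequality over true runs on instances with $P_G\to P$. The average of $\chi Q$ is nonnegative and that of $\psi$ tends to zero, which is a contradiction.

We may therefore rescale so that $\lambda=1$. By (12), the strict form $Q+cQ_0$ and the function $\varepsilon=E+2\delta-\tau\cdot\psi$ are a certificate. Since $\int\varepsilon\,dP=E+2\delta$, part (i) follows. □

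### B.3 Removing Pooling

List the scalar averages of $\mathcal A$ in the order in which they are computed. Let $\mathcal A_\iota$ use a constant vector $\iota$ in their place. Let $\mu(\iota,G)$ be the vector of averages that the run of $\mathcal A_\iota$ on $G$ would produce.

Since $\|K\|\le1$, both $\mu(\iota,G)$ and $\operatorname{err}(\mathcal A_\iota,G)$ are $L$-Lipschitz in $\iota$ and bounded at $\iota=0$, uniformly in $G$. The coordinate $\mu_i$ depends only on $\iota_1,\dots,\iota_{i-1}$. Choosing side lengths one after another, we obtain a compact box $\mathcal B$ with $\mu(\mathcal B,G)\subseteq\mathcal B$ for all $G$.

Let $E^*=\min_{\iota\in\mathcal B}\mathcal E(\mathcal A_\iota,P)$. It suffices to prove $\mathcal E(\mathcal A,P)\ge E^*$.

Fix $\delta>0$ and a convex weak neighborhood $\mathcal N$ of $P$. Cover $\mathcal B$ by finitely many open $\delta$-balls with centers $\iota^k\in\mathcal B$, and let $(\lambda_k)$ be a subordinate partition of unity. Choose instances $G_k$ with $P_{G_k}\in\mathcal N$ and $\operatorname{err}(\mathcal A_{\iota^k},G_k)\ge E^*-\delta$. Brouwer's theorem gives $\iota^*\in\mathcal B$ with

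$$\iota^*=\sum_k\lambda_k(\iota^*)\,\mu(\iota^*,G_k).$$

Take a sequence of disjoint unions $G$ of copies of the $G_k$, in which the fraction of sites coming from $G_k$ tends to $\lambda_k(\iota^*)$. Then $P_G\in\mathcal N$ and $\mu(\iota^*,G)\to\iota^*$. By induction on the coordinates, the true averages of $\mathcal A$ on $G$ also tend to $\iota^*$. Hence

$$\operatorname{err}(\mathcal A,G)\to\sum_k\lambda_k(\iota^*)\operatorname{err}(\mathcal A_{\iota^*},G_k)\ge E^*-(1+L)\delta.$$

As $\delta$ and $\mathcal N$ were arbitrary, part (ii) follows. □

## C Proof of the Main Theorem

### C.1 The Upper Bound

We construct a saddle form from the schedule. Given $\zeta$ of width 2, put $s_0=0$ and

$$s_j=(s_{j-1}\Omega_{j-1}^{-1}+\zeta_j)\Omega_j\quad(j\text{ odd}),\qquad s_j=s_{j-1}+\zeta_j\quad(j\text{ even}).$$

Let $a_j=s_j\Omega_j^{-1}$, and define

$$Q(\zeta)=\sum_{j=1}^{2T}\sigma_j|s_j-s_{j-1}|^2_{\Delta_j^{-1}}+|p-s_{2T}|^2_{\Omega_{2T}^{-1}}. \tag{13}$$

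Summing (7) over $j$ gives a second expression:

$$Q(\zeta)=\sum_{j=1}^{2T}\sigma_j|a_j-a_{j-1}|^2_{(\Delta_j')^{-1}}+|p|^2_{\Omega_{2T}^{-1}}-2\langle a_{2T},p\rangle. \tag{14}$$

If $\zeta^-=0$, the negative terms of (13) vanish, so $Q\ge0$. If $\zeta^+=0$, then $p=0$ and $a_j=a_{j-1}$ for odd $j$, so (14) gives $Q\le0$. Thus $Q$ is a saddle form.

At a variable of $\mathcal U_\Omega$ we have $a_j=u_j[i]$. By (3),

$$f_j(a_j)+\sigma_j|a_j-a_{j-1}|^2_{(\Delta_j')^{-1}}\le f_{j-1}(a_{j-1}).$$

For odd $j$ this is an equality, by the choice of $u_j$. For even $j$ it holds whatever message arrives. The readout ensures that, for every $p_2\in[l,r]$,

$$\ell_\theta(p)+|p|^2_{\Omega_{2T}^{-1}}-2\langle a_{2T},p\rangle\le f_{2T}(a_{2T}).$$

Adding these inequalities and using (14) gives $\ell_\theta+Q\le f_0(0)$.

At a constraint we have $s_j=v_j[i]$. In the same way, (4) gives

$$h_j(s_j)-\sigma_j|s_j-s_{j-1}|^2_{\Delta_j^{-1}}\le h_{j-1}(s_{j-1}),\qquad \ell_\theta(p)-|p-s_{2T}|^2_{\Omega_{2T}^{-1}}\le h_{2T}(s_{2T}).$$

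Adding these and using (13) gives $\ell_\theta-Q\le h_0(0)$.

So $(Q,V_\Omega)$ is a certificate for $\mathcal U_\Omega$, and (10) proves part (i). □

### C.2 The Lower Bound

By Theorem 1, we may assume that $\mathcal A$ has no pooling and has a strict certificate $(Q,\varepsilon)$ with $\int\varepsilon\,dP\le\mathcal E(\mathcal A,P)+\delta/2$. We will find a weak schedule with $V_\Omega\le\varepsilon$.

**Step 1: completing squares.** Regard $Q$ as a form on one row. It is positive definite on the forward coordinates and negative definite on the backward coordinates.

Minimizing over a forward block preserves both properties. On the remaining forward coordinates the result is a Schur complement of a positive definite form, and on the backward coordinates it can only decrease. By symmetry, maximizing over a backward block also preserves both properties.

Eliminating $p,\zeta_{2T},\dots,\zeta_1$ in this order therefore gives

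$$Q(\zeta)=\sum_{j=1}^{2T}\sigma_j|\xi_j|^2+|p-s_{2T}|^2_{\Omega_{2T}^{-1}},\qquad s_j=\sum_{i\le j}\xi_iR_i. \tag{15}$$

Here $\Omega_{2T}\succ0$ and $R_i\in\mathbb R^{q\times2}$. Each $\xi_j$ is an invertible linear function of $\zeta_j$ plus a linear function of the earlier blocks. In particular, whoever chooses $\zeta_j$ can give $\xi_j$ any value. Summing over rows, (15) also holds for a site with several rows.

Define $\Delta_j=R_j^\top R_j$ and $\Omega_{j-1}=\Omega_j+\sigma_j\Delta_j$.

**Step 2: every $\Omega_j$ is positive definite.** We use downward induction. Suppose $\Omega_i\succ0$ for all $i\ge j$. If $j$ is odd, then $\Omega_{j-1}\succeq\Omega_j\succ0$.

Let $j$ be even. Set $p$, all odd blocks and all blocks before $j$ to zero, and take any $\xi_j\ne0$. For each later even $i$, in turn, choose $\xi_i$ to maximize $|s_{i-1}+\xi_iR_i|^2_{\Omega_i^{-1}}-|\xi_i|^2$. By (6) with $f=0$ and Lemma 1(a), every $i>j$ satisfies

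$$\sigma_i|\xi_i|^2+|s_i|^2_{\Omega_i^{-1}}\ge|s_{i-1}|^2_{\Omega_{i-1}^{-1}}.$$

The resulting $\zeta$ is nonzero and has only backward coordinates. Hence

$$0>Q(\zeta)\ge-|\xi_j|^2+|\xi_jR_j|^2_{\Omega_j^{-1}}.$$

This says that $\|R_j\Omega_j^{-1/2}\|<1$, or equivalently $\Omega_{j-1}=\Omega_j-\Delta_j\succ0$. So $\Omega$ is a weak schedule.

**Step 3: no algorithm beats the value.** Fix a variable feature $\theta$ and build a record one step at a time. By (8), we can ensure that

$$\bar f_j(s_j)+\sigma_j|\xi_j|^2\ge\bar f_{j-1}(s_{j-1})\qquad\text{for all }j.$$

For odd $j$ this holds whatever $\mathcal A$ sends. For even $j$ we choose the incoming message that attains the maximum. After $\mathcal A$ outputs $p_1$, we choose the maximizing $p_2$ in (8). Summing and using (15),

$$\varepsilon(\theta)\ge\ell_\theta(p)+Q(\zeta)\ge\bar f_0(0)=V_\Omega(\theta).$$

For a constraint, choose the odd blocks and $p$ to attain the maxima in (4). Whatever $\mathcal A$ sends at the even steps, we have $h_j(s_j)-\sigma_j|\xi_j|^2\ge h_{j-1}(s_{j-1})$ for all $j$. Thus

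$$\varepsilon(\theta)\ge\ell_\theta(p)-Q(\zeta)\ge h_0(0)=V_\Omega(\theta).$$

Finally, add a small multiple of the identity to every $\Omega_j$ with even $j$. This produces a schedule, and it changes $V_\Omega$ by at most $\delta/2$ uniformly. Part (ii) follows. □

### C.3 Realization as an SOCP-GNN

Variables and linear constraints are single nodes of the SOCP graph. The only computation that involves several nodes of one site is the proximal step of a cone.

Let $\Xi\in\mathbb R^{k\times3}$ consist of $b$ and the minor rows of the state. The potentials are invariant under $\Xi\mapsto O\Xi$ for orthogonal $O$. By uniqueness, the proximal increment is equivariant.

Apply this to the reflection that fixes exactly the column space of $\Xi$. It shows that the minor part of the increment has the form $\Xi\Lambda$ with $\Lambda\in\mathbb R^{3\times2}$. Matrices of the same shape with the same Gram matrix differ by an orthogonal map. So $\Lambda$ and the major part of the increment can be chosen to depend only on $k$, on $\Xi^\top\Xi$, and on the three numbers held by the major node. These are ten numbers in total.

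Each node's increment is therefore a function of these ten numbers and of its own three. On states of norm at most $r_0$ this function is continuous, because a continuous map on a compact space that is constant on the fibers of another continuous map descends continuously to its image.

One SOCP-GNN layer can now perform two steps of $\mathcal U_\Omega$:

1. The variables send their increments, and the constraint nodes update $v$ linearly.
2. The sum from minor nodes to their major node computes $k$ and $\Xi^\top\Xi$.
3. The major node returns the ten numbers, and each constraint node computes its increment.
4. The variables receive these increments, update $u$, and take their next proximal step.

The first proximal step belongs to the embedding layer. A major node stores the ten numbers and its increment, which makes 12 coordinates. All other nodes need fewer.

Approximate the nonlinear maps by ReLU MLPs, so that all increments and outputs are within $\eta$ of the exact ones on states of norm at most $r_0$. Clip them coordinatewise to the bounds of Lemma 3.

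Since $\|K\|\le1$, the states of the approximate run have mean square at most a constant $C_1$, independent of $G$, $\eta$ and $r_0$. At most a fraction $C_1/r_0^2$ of the sites have states of norm above $r_0$. Each step thus introduces an error $O(\eta+1/r_0)$ in root mean square.

The exact maps are Lipschitz, so the outputs differ by $O(\eta+1/r_0)$ in root mean square, uniformly in $G$. The same bound holds for the difference in $\operatorname{err}$. Taking $r_0$ large and $\eta$ small proves part (iii).

It remains to derive the formula. Lemma 3 and part (i) give

$$\mathcal E_T(P)\le\inf_\Omega\mathcal E(\mathcal U_\Omega,P)\le\inf_\Omega\int V_\Omega\,dP.$$

Part (ii) bounds the last quantity by $\mathcal E_T(P)$. By part (iii), SOCP-GNNs of hidden dimension 12 have the same infimum. □

## D Proof of Theorem 3

For a fixed interval, changing $e$ to $e'$ changes $f_{2T}$ by at most $2B|e-e'|$ in the supremum norm. For constraints of a fixed kind, changing $\theta$ to $\theta'$ changes $\ell_\theta$ by at most $2\sqrt2\rho|\theta-\theta'|$. By Lemma 1(b), the same bounds hold for $V_\Omega$, for every $T$ and $\Omega$. By rotation invariance, the value of a cone of given dimension depends only on $(\|b\|_2,d)$.

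On the support of each $P_\kappa$, the value is therefore a $3(B+\rho)$-Lipschitz function of at most two real numbers, which lie in a ball of radius $B$. Let $W_\kappa$ be the 1-Wasserstein distance between the true and empirical laws of these numbers. Then

$$\sup_\Omega\Big|\int V_\Omega\,d(P-\hat P)\Big|\le3(B+\rho)\sum_\kappa\alpha_\kappa W_\kappa.$$

For a law supported in a planar ball of radius $B$, Theorem 1 of Fournier & Guillin (2015) gives $\mathbb E\,W_\kappa\le C'B\log(1+M)/\sqrt M$ with an absolute constant $C'$. By Theorem 2,

$$\mathcal E(\mathcal U_{\hat\Omega},P)\le\int V_{\hat\Omega}\,dP\le\mathcal E_T(P)+\delta+2\sup_\Omega\Big|\int V_\Omega\,d(P-\hat P)\Big|.$$

Taking expectations completes the proof. □
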